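# How to Cache in Mobile Hybrid Networks When Popularity Depends on Location?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A caching network of $n$ random-walking devices and regularly placed femto access points (FAPs) is studied under the protocol model. The rate at which a device requests each item is an arbitrary function of its current position. Cached data then drift away from where they are wanted, and refreshing them competes with delivery for the channel. We assume divisible content, a central controller that knows the request rates, a per-device request rate no larger than the link rate, and delivery within $D$ hops before the devices take their next step. We give an explicit linear program that determines which demands can be supported, up to polylogarithmic factors in the link rate, the cache sizes and $D$. The converse holds for arbitrary coded placement, cache updates and network coding, while the matching scheme is uncoded. The program expresses one rule: a device with memory $S$ and link rate $W$ per step can adapt about $\min\{S,Wr^2\}$ of its memory to a neighborhood of side $r$ smaller than the network. We derive closed-form throughput laws for regional Zipf libraries. We also show, up to the same factors and without a hop limit, that moving caches support every demand that static caches support at throughput below $W^{3/2}/S^{1/2}$. Without FAPs, this threshold is sharp for $W\le S\le nW$.

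## I. Introduction

A hybrid wireless network has two kinds of storage: caches that move with the users and caches that stay in place. If popularity is the same everywhere, motion does not change the statistics of a random placement, and the two kinds look alike. However, maps and sensor records are mainly of local interest, and so are many videos [2]. A device that caches such content soon carries it away. This paper determines how much a moving cache is then worth.

### A. Prior Work

Scaling laws for throughput and delay go back to Gupta and Kumar [3] and El Gamal et al. [4]. Caching laws were obtained for static multihop networks in [5]–[8] and for mobile networks in [9], [10]. Do, Jeon, and Shin [1] combined random-walking devices with finite-cache FAPs. Under their routing protocol, performance depends on the numbers $A_m$ and $B_m$ of mobile and static replicas only through $A_m+B_m$, and they observed that the mobile network performs like a static one. They left open the regime in which an object takes more than one slot to cross a hop. All of these caching laws assume a single popularity distribution for the whole network.

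Converses that allow coded placement were developed for the shared link [11] and for one-hop device-to-device networks [12]. Wang, Lim, and Gastpar [14] proved that a single user with independent files should cache the most popular ones. The closest result for spatially arbitrary traffic is due to Niesen, Shah, and Wornell [13]. They approximate the caching capacity region of a Gaussian network with high path loss by a linear program on a dyadic tree. Their nodes do not move, and the cache contents are given.

Keeping data in an area by passing them between moving devices is an established idea, used in rendezvous regions [15] and in floating content [16]. The storage capacity of the latter has been studied by mean-field methods [17]. These works analyze particular protocols. We know of no earlier characterization, over all schemes, of the location-dependent demands that moving caches can serve.

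### B. Main Contributions

We use the architecture of [1] with two main changes. Popularity depends arbitrarily on location. Also, the two time scales are separated: a slot is one step of the walks, and each request must be served in its own slot by at most $D$ hops. The results below hold in the model of Section II, up to polylogarithmic factors in the resources.

- **Characterization (Theorems 1 and 2).** A demand is supportable exactly when an explicit linear program is feasible. In this program, each device devotes at most $\min\{S,Wr^2\}$ of its memory to content chosen for a surrounding proper square of side $r$. FAP memory has no such restriction.
- **Coding is unnecessary (Corollary 1).** Uncoded copying and forwarding match every scheme, including those that code across items, locations and time.
- **Large objects (Theorem 3 and Corollary 2).** Suppose that regions of side $r$ have their own libraries, and that objects, requested one segment at a time, take $\tau$ slots to cross a hop. In the parameter range of Corollary 2, a moving cache of $K$ objects is worth $\min\{K,r^2/\tau\}$ objects.
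- **The price of mobility (Theorem 4).** Moving and static devices support the same demands below an explicit throughput threshold, in the sense that every statically supportable demand below it remains supportable. Above it, the loss can be polynomial.

Three ingredients are borrowed. Delivery concentrates data down a dyadic tree, as in [13]. The refresh rule replaces escaped carriers by copies of surviving ones, as in floating content and in Fleming–Viot particle systems [18]. The converse uses the convexity of the Lovász extension [19], and its one-cache case is essentially the bound in [14]. The main new step is to run a weighted conditional entropy backward along the random walks. Cuts around different locations can then be merged, which produces the dual of the linear program.

### C. Organization

Section II gives the model and Section III the protocol. Section IV states the characterization and proves achievability. Section V proves the converse. Section VI treats regional libraries, Section VII compares two baselines, and Section VIII concludes.

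### D. Notations

Logarithms are natural, $x^+=\max\{x,0\}$, and $n$ is sufficiently large. The letter $C$ and the notation $O(\cdot)$ refer to constants that depend only on the interference parameter $\Delta$, unless stated otherwise. An event holds *whp* if its probability is at least $1-n^{-10}$. For a sum $V$ of independent indicators, we use the Chernoff bounds $\Pr(V\le v/2)\le e^{-v/8}$ when $\mathbb EV\ge v$, and $\Pr(V\ge2v)\le e^{-v/3}$ when $\mathbb EV\le v$.

## II. Network Model and Performance Metrics

### A. Network Model

Let $N=2^J$ and $n=N^2$. The network is the torus $\mathbb T=\mathbb Z_N^2$ with the sup-norm distance $\|\cdot\|$. A *square* is an aligned dyadic block $Q$ of side $\ell\in\{1,2,4,\dots,N\}$, and $|Q|=\ell^2$. A square of side $\ell>1$ is the *parent* of four *children* of side $\ell/2$.

The $n$ devices perform independent stationary random walks $x_u(t)$, $t\in\mathbb Z$. Between slots, each coordinate independently changes by $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. In the plane, this is the walk of [1] observed at every second step in rotated coordinates. Its transition matrix is denoted by $P$. Each square of side $L$ contains one static FAP, which has no backhaul. Devices and FAPs are both called *nodes*.

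The library consists of $M$ independent, uniformly distributed *items* $X_1,\dots,X_M$ of equal length. This length is our unit of data and of entropy. A large object is a group of items. As in a fluid model, items can be cut in any proportions and rounding is ignored. A device can keep $S$ units from one slot to the next, and an FAP can keep $S_F$ units. A network without FAPs is represented by $L=N$ and $S_F=0$.

In each slot, a device at site $x$ makes a Poisson number of requests for item $m$ with mean $q_m(x)$. Given the positions, these numbers are independent. We call $q$ the *demand*, and $\lambda=\max_x\sum_mq_m(x)$ its per-device throughput. Links carry $W$ units per slot. Our standing assumptions are
$$W\ge1,\qquad \lambda\le W,\qquad M\le nS+nS_F/L^2 .\tag{1}$$
The last one says that the library fits in the network.

We use the variable-range protocol model [3]. Put $\rho(u,v)=1+\|x_u-x_v\|$ and fix $\Delta>0$. Node $v$ receives the signal of $u$ exactly when every other active transmitter $u'$ satisfies $\rho(u',v)\ge(1+\Delta)\rho(u,v)$. One signal may reach many nodes. A node receives at most one signal at a time, and hence at most $W$ units per slot.

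Positions are fixed during a slot. The slot has unit duration and is divided into at most $D$ *rounds* of arbitrary lengths, with arbitrary time sharing inside a round. What a node sends is any function of its memory and of what it received in earlier rounds of that slot. At the end of the slot, it replaces its memory by any function of its old memory and its receptions. Working space within a slot is free.

A central controller chooses all schedules and functions. It knows $q$ and all past and present positions and requests, and it may randomize. It does not see the contents of the items or the future. Control messages are free. In the caching phase, it fills the memories with arbitrary functions of the library, knowing the positions up to slot $0$.

### B. Performance Metrics

**Definition 1 (Throughput).** A demand $q$ is *supported* with resources $(W,S,S_F,D)$ if some scheme has the following property. With probability at least $1-n^{-2}$, every request in slots $0,\dots,n^2$ is decoded exactly by the end of its slot, whatever the contents of the items.

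**Definition 2 (Delay).** The delay is the number $D$ of rounds, which bounds the number of consecutive hops in a delivery.

The horizon $n^2$ is long compared with the mixing time of the walks, which is of order $n$.

## III. Cache Refresh and Content Delivery Routing Protocol

We first record the properties of the walk that we need.

**Lemma 1.** There are constants $0<c_0<1<C_0$ such that the following hold.

(a) If $r\le N$ is a power of two and $r^2\le s\le2r^2$, then $P^s(x,y)\le C_0/r^2$ for all $x,y$, and $P^s(x,y)\ge c_0/r^2$ when $\|x-y\|\le r$.

(b) For all integers $s,z\ge1$, we have $\sum_y\max_{w\in\{0,z\}^2}P^s(w,y)\le(1+z/\sqrt s)^2$.

*Proof.* See Appendix A. ∎

Put $\gamma=\lceil2/c_0\rceil$ and $C_*=320\gamma^2C_0$. Let $\ell_0$ be the power of two with $C_*\log n\le\ell_0^2<4C_*\log n$. Squares of side $\ell_0$ are called *cells*. In a given slot, a given cell whp contains between $\ell_0^2/2$ and $2\ell_0^2$ devices.

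The complete protocol relies on fewer than $n^7$ events, each of which holds whp. We describe it when all of them hold, and let it stop otherwise. Its failure probability is thus below $n^{-2}$.

Let $W'$ be the link rate available to the protocol. Suppose that the nodes of each cell must send at most $v$ units in total, over distances at most $\rho\ge\ell_0$. Color the cells periodically with $O(\rho^2/\ell_0^2)$ colors, and activate one color at a time with one transmitter per cell. This completes the transmissions in one round of duration
$$O\big(v\rho^2/(\ell_0^2W')\big).\tag{2}$$

An item is *spread over* a square $Q$ if it is partitioned into pieces, each assigned to a node in $Q$ that holds it, so that no cell is assigned more than a fraction $2\ell_0^4/|Q|$ of the item.

### Step 1) Refreshing phase

**Lemma 2.** Fix sides $\ell_0\le\ell\le r\le N$. For every square $R$ of side $r$, let $\mathcal C_R$ be a set of at most $v\ell^2$ items. An uncoded procedure keeps every item of $\mathcal C_R$ spread over every square of side $\ell$ in $R$, in all slots $0,\dots,n^2$. It uses $O(v\log n)$ memory per device and one round per slot, of duration $O(v\log^2n/(r^2W'))$. If $r=N$, it needs no transmissions.

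*Proof.* Let $k=\ell^2/\ell_0^2$.

If $r=N$, cut each item into $k$ equal pieces and split the devices into $k$ equal groups. Group $i$ permanently stores the $i$th pieces. A square of side $\ell$ contains on average $\ell_0^2$ members of a group, and so whp at least one. A cell has at most $2\ell_0^2$ devices, each holding a fraction $1/k$. Hence the items are spread.

Now let $r<N$. Cut each item into $r^2k$ equal pieces, indexed by a *phase* $\varphi\in\{0,\dots,r^2-1\}$ and one of $k$ *labels*. The pieces of all items of $\mathcal C_R$ with the same phase and label form a *packet*, of size at most $v\ell_0^2/r^2$. Put $\Gamma=\lceil40(r/\ell)^2\log n\rceil$.

A *generation* of phase $\varphi$ is born in every slot $t\equiv\varphi\pmod{r^2}$. It consists of $k\gamma\Gamma$ distinct devices located in $R$, with $\gamma\Gamma$ holders for each packet of that phase. Given the history up to slot $t$, its members move independently. Lemma 1(a) and the Chernoff bounds give each of the following whp.

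1. For a given $s\in[r^2,2r^2)$, label, and square $Q\subseteq R$ of side $\ell$, some holder of that label is in $Q$ in slot $t+s$. The mean number is at least $\gamma\Gamma c_0\ell^2/r^2\ge80\log n$.
2. In slot $t+r^2$, at least $\Gamma$ holders of a given label are in $R$. The mean is at least $2\Gamma$.
3. In slot $t+r^2$, a given cell contains at most $\ell_0^2/(2\gamma)$ members. The mean is at most $k\gamma\Gamma C_0\ell_0^2/r^2\le80\gamma C_0\log n\le\ell_0^2/(4\gamma)$.

In slot $t+r^2$, select $\Gamma$ holders of each label inside $R$. Each selected holder copies its packet to $\gamma$ devices of its own cell, possibly including itself. By property 3, all recipients can be distinct. They form the next generation.

A generation serves requests while its age is in $[r^2,2r^2)$, and its packets are then erased. By property 1, we can assign every packet to a serving holder in $Q$. A device is assigned at most one label per phase, and hence at most a fraction $1/k$ of any item. So the items are spread over $Q$.

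A device holds at most two packets per phase, which takes $2v\ell_0^2$ units of memory. One phase is refreshed per slot, so a cell sends at most $\ell_0^2/2$ packets. The stated duration follows from (2).

To start a phase, choose its first generation arbitrarily in the appropriate slot of $(-2r^2,-r^2]$. This is possible because $k\gamma\Gamma\le r^2/2$. The controller simulates the procedure up to slot $0$ and loads the resulting memories in the caching phase. ∎

No packet is sent back over a long distance. Copies are made inside cells, and the walks redistribute them.

### Step 2) Delivery phase

**Lemma 3.** Fix a side $\ell_0\le\ell<N$. For every square $Q$ of side $\ell$, let $U_Q$ be a set of at most $v$ items, each spread over the parent of $Q$. Then the items of $U_Q$ can be spread over $Q$, for all $Q$ simultaneously, in at most $D$ rounds of total duration
$$O\left(\frac{v\log^{3/2}n}{W'\min\{\ell,D\}}\right).$$

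*Proof.* Let $j$ be the largest power of two not exceeding $\min\{\ell/\ell_0,D\}$. Move the pieces in each sibling of $Q$ by the translation that takes this sibling onto $Q$, using $j$ equal hops. Each hop maps cells onto cells. A cell of $Q$ ends with the pieces from four cells, a fraction at most $4\cdot2\ell_0^4/(4\ell^2)$. Thus the items are spread over $Q$.

In one round, a cell forwards data for at most twelve ordered pairs of siblings, which amounts to $O(v\ell_0^4/\ell^2)$ units. The hop length is $O(\ell/j)$. By (2), the $j$ rounds take $O(v\ell_0^2/(jW'))$ in total. Finally, $j\ge\min\{\ell,D\}/(2\ell_0)$. ∎

## IV. Throughput–Delay Trade-off and Cache Allocation

### A. Problem Formulation

For a square $Q\ne\mathbb T$ of side $\ell$, define
$$\sigma(Q)=\min\{S,W\ell^2\},\qquad h(Q)=\min\{\ell,D\}.$$
Set $\sigma(\mathbb T)=S$ and $h(\mathbb T)=1$. For every square, define
$$q_Q(m)=\sum_{x\in Q}q_m(x),\qquad d_Q(m)=1-e^{-q_Q(m)}.$$

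An *allocation* consists of vectors $a_Q,b_Q\in\mathbb R_+^M$, one pair for each square. They are the per-site densities of device and FAP memory given to each item on behalf of $Q$. The numbers of mobile and static replicas available to $Q$ are
$$A_Q(m)=|Q|\sum_{R\supseteq Q}a_R(m),\qquad B_Q(m)=|Q|\,b_Q(m).$$

**Definition 3.** Let $\kappa\ge1$. The demand $q$ is *$\kappa$-feasible* for $(W,S,S_F,D)$ if some allocation satisfies, for every square $Q$,
$$\|a_Q\|_1\le\kappa\,\sigma(Q),\qquad \|b_Q\|_1\le\kappa S_F/L^2,\tag{3}$$
$$\sum_md_Q(m)\big(1-A_Q(m)\big)^+\le\kappa W\big(h(Q)+|Q|/L^2\big),\tag{4}$$
$$\sum_md_Q(m)\big(1-A_Q(m)-B_Q(m)\big)^+\le\kappa Wh(Q).\tag{5}$$

Constraint (5) says that the items missing from $Q$ must be able to enter through its boundary. Constraint (4) accounts for the finite link rate of the FAPs. Mobility appears only in $\sigma$. Minimizing $\kappa$ is a linear program with $O(nM)$ variables and constraints.

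### B. Analytical Results

**Theorem 1 (Achievability).** Assume (1). If $q$ is $\kappa$-feasible for $(W,S,S_F,D)$, then an uncoded scheme supports $q$ with resources
$$\big(C\kappa W\log^5n,\ \ C\kappa S\log^4n,\ \ C\kappa S_F\log n,\ \ CD\log n\big).$$

**Theorem 2 (Converse).** Assume (1). If any scheme supports $q$ with resources $(W,S,S_F,D)$, then $q$ is $C\log^3n$-feasible for $(W,S,S_F,D)$.

Together they give the following.

**Corollary 1.** Under (1), a demand supported by any scheme is supported by an uncoded scheme after each resource is multiplied by $O(\log^8n)$. The constant does not depend on the demand, the library size, the FAP density or the resources.

*Proof of Theorem 1.* Let $W'=C\kappa W\log^5n$. For a square $Q$ larger than a cell, put $\mathcal A_Q=\{m:A_Q(m)\ge1/4\}$. Put $\mathcal B_Q=\{m:B_Q(m)\ge1/4\}$ if $|Q|/L^2>h(Q)$, and $\mathcal B_Q=\emptyset$ otherwise. From (4) and (5),
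$$\sum_{m\notin\mathcal A_Q}d_Q(m)\le3\kappa W\max\{h(Q),|Q|/L^2\},\qquad \sum_{m\notin\mathcal A_Q\cup\mathcal B_Q}d_Q(m)\le3\kappa Wh(Q).\tag{6}$$

*Placement.* For each pair of sides $\ell_0<\ell\le r$, apply Lemma 2 with
$$\mathcal C_R=\{m:\ell^2a_R(m)\ge1/(4J+4)\},\qquad v=(4J+4)\kappa\sigma(R).$$
A square lies in at most $J+1$ squares, so every item of $\mathcal A_Q$ is always spread over $Q$. There are $O(\log^2n)$ pairs. Together they use $O(\kappa S\log^4n)$ memory per device and time $O(\kappa W\log^5n/W')$ per slot.

Divide each item of $\mathcal B_Q$ equally among the FAPs in $Q$. By (3), this uses at most $4\kappa S_F$ memory per FAP for each side length. Finally, store one permanent backup copy of the library, as (1) permits.

*Loads.* In a given slot, let $U_Q$ be the set of items requested in $Q$ that are not in $\mathcal A_Q\cup\mathcal B_Q$. If $Q$ is a cell, let $U_Q$ contain all items requested in $Q$.

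Given the positions, different items are requested independently. No site has more than $2\ell_0^2$ devices, so item $m$ is requested in $Q$ with probability at most $2\ell_0^2d_Q(m)$. By (6), whp
$$|U_Q|=O(\kappa Wh(Q)\log n).$$
For a cell, $\lambda\le W$ gives $|U_Q|=O(W\log n)$ whp. Likewise, whp only $O(\kappa W|Q|L^{-2}\log n)$ items of $\mathcal B_Q\setminus\mathcal A_Q$ are requested in $Q$.

*Delivery.* The first round carries all refresh transmissions and performs two further tasks.

First, it spreads the requested items of $\mathcal B_Q\setminus\mathcal A_Q$ over $Q$. If $L\le\ell_0$, they are already spread. Otherwise, each FAP divides its pieces equally among the cells of its own square of side $L$, by direct transmission. An FAP sends $O(\kappa W\log n)$ units per side length, and a constant number of colors suffices to schedule the FAP squares.

Second, it spreads the $O(\kappa W\log n)$ items of $U_{\mathbb T}$ over $\mathbb T$ from the backup, using one direct transmission at a time.

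Now apply Lemma 3 for $\ell=N/2,N/4,\dots,\ell_0$. If $R$ is the parent of $Q$, every item of $U_Q$ is requested in $R$ and lies in $U_R\cup\mathcal A_R\cup\mathcal B_R$. It is therefore already spread over $R$, as the lemma requires. Each level takes time $O(\kappa W\log^{5/2}n/W')$. In a last round, each cell broadcasts $U_Q$ to its devices.

There are at most $JD+2$ rounds. Their total duration is $O(\kappa W\log^5n/W')$, which is at most one when $C$ is large. ∎

## V. Optimality Among All Caching and Coding Schemes

This section proves Theorem 2. A cut around one square is not enough, because the devices inside it have ample memory. We must use the fact that the controller did not know in advance which devices would arrive there.

### A. A Weighted Conditional Entropy

Fix a scheme that supports $q$. Entropies are always taken over the library alone, with the trajectories, requests and controller's coins held fixed. The symbol $\mathbb E$ averages over the latter.

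Let $Z_{\mathcal U}(t)$ be the memories of a set $\mathcal U$ of devices at the start of slot $t$. Let $\mathcal F_t$ consist of the coins, the positions up to slot $t$, and the requests before slot $t$. Given $\mathcal F_t$, every memory at the start of slot $t$ is a fixed function of the library. Since a device receives at most $W$ units per slot,
$$H\big(Z_{\mathcal U}(t)\mid Z_{\mathcal U}(t-s)\big)\le|\mathcal U|\min\{S,Ws\}.\tag{7}$$

For a function $Y$ of the library and $g\in\mathbb R_+^M$, define
$$\Lambda(g\mid Y)=\int_0^\infty H\big(X_{\{m:g(m)>\zeta\}}\mid Y\big)\,d\zeta .$$
In particular, $\Lambda(1_I\mid Y)=H(X_I\mid Y)$.

**Lemma 4.** The function $\Lambda(\cdot\mid Y)$ is nondecreasing, positively homogeneous and convex, and hence subadditive. Moreover,
$$\Lambda(g\mid Y)\le\Lambda(g\mid Y')+\|g\|_\infty H(Y'\mid Y),\tag{8}$$
$$\Lambda(g\mid Y)\le\|g\|_1\le\Lambda(g\mid Y)+\|g\|_\infty H(Y).\tag{9}$$

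*Proof.* Lovász [19] proved that $g\mapsto\int_0^\infty F(\{g>\zeta\})\,d\zeta$ is convex on $\mathbb R_+^M$ whenever $F$ is submodular and $F(\emptyset)=0$. The function $F(I)=H(X_I\mid Y)$ has these properties and is nondecreasing. Homogeneity follows by a change of variable.

To obtain (8), integrate $H(X_I\mid Y)\le H(X_I\mid Y')+H(Y'\mid Y)$ over $0\le\zeta<\|g\|_\infty$. For constant $Y$ we have $\Lambda(g\mid Y)=\|g\|_1$, so (9) follows from (8). ∎

For $\nu:\mathbb T\to[0,1]$, form a set $\mathcal U$ by including each device $u$ independently with probability $\nu(x_u(t))$, using fresh coins. Then $\mathbb E|\mathcal U|=\|\nu\|_1$. Define
$$\Phi_t(\nu,g)=\mathbb E\,\Lambda\big(g\mid Z_{\mathcal U}(t)\big).$$
This quantity is nondecreasing and subadditive in $g$. It is nonincreasing in $\nu$, since the sets can be coupled to be nested.

**Lemma 5.** For $0\le s\le t$,
$$\Phi_{t-s}(P^s\nu,g)\le\Phi_t(\nu,g)+\|g\|_\infty\|\nu\|_1\min\{S,Ws\}.$$

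*Proof.* Let $\mathcal U$ be the set that defines $\Phi_t(\nu,g)$. Given $\mathcal F_{t-s}$, the devices belong to $\mathcal U$ independently, with probabilities $(P^s\nu)(x_u(t-s))$. Their memories at the start of slot $t-s$ are fixed functions under this conditioning. Hence the left side equals $\mathbb E\Lambda(g\mid Z_{\mathcal U}(t-s))$. Now apply (8) and (7). ∎

### B. The Bound for One Square

For a square $Q$ of side $\ell$, let $Q^*$ be the set of sites within distance $\ell$ of $Q$. It has at most $9\ell^2$ sites and at most $9\max\{1,\ell^2/L^2\}$ FAPs.

**Lemma 6.** Everything that the devices in $Q$ decode in a slot is determined by the memories of the nodes in $Q^*$ at the start of the slot, together with signals of total size $O(Wh(Q)\log n)$. The FAP memories may be omitted if $h(Q)$ is replaced by $h(Q)+|Q|/L^2$.

*Proof.* See Appendix B. ∎

We write the rest of the argument for constraint (5), with $\ell\ge\max\{\ell_0,L\}$. The argument for (4), with $\ell\ge\ell_0$, is the same after two changes. The FAP memories, the vectors $b_Q$ and the multipliers $\eta$ below are deleted, and $h(Q)$ is replaced by $h(Q)+|Q|/L^2$.

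Put $t=n^2$, $t_\ell=t-\ell^2$, and
$$\nu_Q=\max\{1_Q,\ P^{\ell^2}1_{Q^*}\},\qquad\text{so that}\quad\|\nu_Q\|_1\le10\ell^2 .$$

**Lemma 7.** Let $y,\mu,\eta\ge0$ and $g(m)=\min\{y\,d_Q(m),\mu,\eta\}$. Then
$$\Phi_{t_\ell}(\nu_Q,g)\le C\big[yWh(Q)\log n+\mu\ell^2\sigma(Q)+\eta\ell^2S_F/L^2\big].$$

*Proof.* Let $\mathcal U_0$ be the set of devices in $Q$ in slot $t_\ell$. Let $\mathcal U$ consist of $\mathcal U_0$ and all devices in $Q^*$ in slot $t$. Given $\mathcal F_{t_\ell}$, this set has the distribution used to define $\Phi_{t_\ell}(\nu_Q,\cdot)$. Let $Y$ consist of $Z_{\mathcal U}(t)$ and the memories of the FAPs in $Q^*$ at the start of slot $t$.

Let $I$ be the set of items requested in slot $t$ by those devices of $\mathcal U_0$ that are then in $Q$. If the scheme succeeds, Lemma 6 gives $H(X_I\mid Y)=O(Wh(Q)\log n)$. Otherwise, $H(X_I\mid Y)\le|I|$. The variable $|I|$ is stochastically dominated by a Poisson variable of mean $nW$. By the Cauchy–Schwarz inequality, failure therefore contributes at most $\sqrt2\,W$ to the expectation.

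Put $\pi(m)=\Pr(m\in I\mid\mathcal F_t)$. Given $\mathcal F_t$, the function $Y$ is fixed. Jensen's inequality gives
$$\mathbb E\Lambda(\pi\mid Y)\le\mathbb EH(X_I\mid Y)\le CWh(Q)\log n.\tag{10}$$
Let $\tilde g=\min\{y\pi,\mu,\eta\}$. Then $\Lambda(\tilde g\mid Y)\le y\Lambda(\pi\mid Y)$ and $\|\tilde g\|_\infty\le\min\{\mu,\eta\}$. From (7), (8) and (10),
$$\mathbb E\Lambda\big(\tilde g\mid Z_{\mathcal U}(t_\ell)\big)\le CyWh(Q)\log n+10\mu\ell^2\sigma(Q)+9\eta\ell^2S_F/L^2 .\tag{11}$$

It remains to replace the random vector $\tilde g$ by $g$. The function $\phi(v)=\min\{y(1-e^{-v}),\mu,\eta\}$ is concave and nondecreasing, with $\phi(0)=0$ and $\phi(q_Q(m))=g(m)$. Let $V_m$ be the sum of $q_m(x)$ over the sites $x\in Q$ occupied by $\mathcal U_0$ in slot $t$. Since $V_m\le q_Q(m)$, whenever $q_Q(m)>0$ we have
$$\tilde g(m)\ge\phi(V_m)\ge\frac{V_m}{q_Q(m)}\,g(m).\tag{12}$$

Condition on $\mathcal F_{t_\ell}$ and on the trajectories of all devices outside $\mathcal U_0$. This fixes $\mathcal U$ and the function $Z_{\mathcal U}(t_\ell)$, while the members of $\mathcal U_0$ still perform independent walks.

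Suppose that $|\mathcal U_0|\ge\ell^2/2$. By Lemma 1(a), each site of $Q$ is occupied by $\mathcal U_0$ in slot $t$ with probability at least $c_1=1-e^{-c_0/2}$. By (12), the conditional mean of $\tilde g$ is at least $c_1g$. By Jensen's inequality, the conditional mean of $\Lambda(\tilde g\mid Z_{\mathcal U}(t_\ell))$ is at least $c_1\Lambda(g\mid Z_{\mathcal U}(t_\ell))$.

The event $|\mathcal U_0|<\ell^2/2$ has probability at most $1/n$. On it, we use $\Lambda(g\mid\cdot)\le\|g\|_1\le ynW$. Combining the two cases with (11) proves the lemma. ∎

### C. Merging the Squares

*Proof of Theorem 2.* Fix $\ell$. Below, $Q$ ranges over the squares of side $\ell$, and $R$ over the squares of side at least $\ell$.

Consider the polytope of variables $z_Q(m)$, $\ell^2a_R(m)$, $\ell^2b_Q(m)\in[0,1]$ that satisfy
$$z_Q(m)+A_Q(m)+B_Q(m)\ge1\quad\text{for all }Q,m.\tag{13}$$
We claim that it contains a point with
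$$\sum_md_Q(m)z_Q(m)\le\kappa_1Wh(Q),\quad \ell^2\|a_R\|_1\le\kappa_1\ell^2\sigma(R),\quad \ell^2\|b_Q\|_1\le\kappa_1\ell^2S_F/L^2\tag{14}$$
for all $Q$ and $R$, where $\kappa_1=C\log^2n$.

Give the three families in (14) arbitrary nonnegative multipliers $y_Q$, $\mu_R$ and $\eta_Q$. By the separating hyperplane theorem, it suffices to find, for each such choice, a point of the polytope whose weighted sum of left sides is at most $\kappa_1\Xi$. Here
$$\Xi=\sum_Q\big(y_QWh(Q)+\eta_Q\ell^2S_F/L^2\big)+\sum_R\mu_R\ell^2\sigma(R).$$

Define recursively
$$g_Q=\min\{y_Qd_Q,\mu_Q,\eta_Q\},\qquad g_R=\min\Big\{\mu_R,\sum_{R'\text{ child of }R}g_{R'}\Big\}.$$
For a fixed item $m$, one can satisfy (13) in a square $Q$ by setting the cheapest of its three variables to one. For a larger square $R$, one can either set $\ell^2a_R(m)=1$ or handle its children separately. Thus some point of the polytope has weighted sum $\|g_{\mathbb T}\|_1$. We must show that $\|g_{\mathbb T}\|_1\le\kappa_1\Xi$.

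For a square $R$ of side $r>\ell$, define
$$s_r=J^2r^2,\qquad t_r=t_{r/2}-s_r,\qquad \nu_R=\max_{R'\text{ child of }R}P^{s_r}\nu_{R'}.$$
All these times are nonnegative, since $t_N\ge n^2-n-2J^2n$.

By induction, the functions attached to squares of equal side are translates of each other. The four children of $R$ are offset by the vectors of $\{0,r/2\}^2$. Bounding a maximum of sums by the sum of the maxima, Lemma 1(b) gives
$$\|\nu_R\|_1\le\Big(1+\frac1{2J}\Big)^2\|\nu_{R'}\|_1 .$$
There are at most $J$ such steps, so
$$\|\nu_R\|_1\le30\ell^2\quad\text{for every }R.\tag{15}$$
This is the key estimate. Far enough in the past, one random set of $O(\ell^2)$ devices stands in for the future occupants of every square in $R$.

Now use subadditivity in $g$, monotonicity in $\nu$, and Lemma 5, in this order:
$$\begin{aligned}\Phi_{t_r}(\nu_R,g_R)&\le\sum_{R'}\Phi_{t_r}(\nu_R,g_{R'})\le\sum_{R'}\Phi_{t_r}(P^{s_r}\nu_{R'},g_{R'})\\&\le\sum_{R'}\Big[\Phi_{t_{r/2}}(\nu_{R'},g_{R'})+120J^2\mu_{R'}\ell^2\sigma(R')\Big].\end{aligned}\tag{16}$$
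The last line uses (15), $\|g_{R'}\|_\infty\le\mu_{R'}$, and $\min\{S,Ws_r\}\le4J^2\sigma(R')$. At the root, (9) and (15) give
$$\|g_{\mathbb T}\|_1\le\Phi_{t_N}(\nu_{\mathbb T},g_{\mathbb T})+30\mu_{\mathbb T}\ell^2S.$$
Apply (16) down the tree and Lemma 7 at its leaves. The result is $\|g_{\mathbb T}\|_1\le CJ^2\Xi$, which proves the claim.

By (13) and (14), we have an allocation that satisfies (3), and satisfies (5) for all squares of side $\ell$, with factor $\kappa_1$. The version without FAP memories does the same for (4). Add these allocations over all $\ell$ and both versions. This increases the factor in (3) by at most $2(J+1)$, and it can only decrease the left sides of (4) and (5).

Two ranges remain. If $\ell<L$, then (4) implies (5) with an extra factor of two. If $\ell<\ell_0$, then $\sum_md_Q(m)\le W\ell_0^2$, so both hold with $\kappa=O(\log n)$. Hence $q$ is $C\log^3n$-feasible. ∎

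## VI. Regional Libraries

We now solve the program in a family that includes location-independent popularity. Call the squares of side $r$ *regions*. Each region has its own items, ranked by probabilities $p_1\ge p_2\ge\cdots$ that sum to one and are the same for all regions. A device requests the item of rank $i$ of its current region at rate $\lambda p_i$. Define
$$T(x)=\sum_{i>x}p_i,\qquad S_r=\min\{S,Wr^2\},$$
$$V_\ell=\min\{\ell^2S_r,\ r^2S\},\qquad V'_\ell=\min\{\ell,r\}^2S_F/L^2 .$$
Write $h_\ell$ for $h(Q)$ when $Q$ has side $\ell$.

**Theorem 3.** Assume (1) and $W\le S\le nW$. Consider the conditions
$$\lambda\ell^2T(\theta V_\ell)\le\theta W\Big(h_\ell+\frac{\ell^2}{L^2}\Big),\qquad \lambda\ell^2T\big(\theta\max\{V_\ell,V'_\ell\}\big)\le\theta Wh_\ell\tag{17}$$
for all sides $\ell$. If they hold with $\theta=1$, the regional demand is $(J+1)$-feasible. If the demand is $\kappa$-feasible, they hold with $\theta=32\kappa(J+1)$.

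*Proof.* See Appendix C. ∎

Suppose next that each region has $M_0$ objects of $F$ items each. A request picks object $j$ with probability proportional to $j^{-\alpha}$, and then a uniformly random item of that object. One object needs $\tau=F/W$ slots to cross a hop. Put
$$K=S/F,\qquad K_F=S_F/F,\qquad K_{\rm eff}=\min\{K,\ r^2/\tau\},$$
$$\bar\alpha=\min\{\max\{\alpha,1\},3/2\},\qquad G(x)=x^{1/2}M_0^{\bar\alpha-3/2}.$$
Let $\lambda^*$ be the supremum of the supported values $\lambda\le W$. We write $\approx$ for equality up to factors polylogarithmic in $n$.

**Corollary 2.** Fix $\alpha,\epsilon>0$. Assume $n^\epsilon\le W\le S\le nW$, $D\ge n$ and $M_0\le n^{O(1)}$. Assume also that $M_0\le n^{-\epsilon}r^2K$, and that either $S_F=0$ or $M_0\le n^{-\epsilon}r^2K_F/L^2$. Then, over all schemes,
$$\frac{\lambda^*}W\approx\min\Big\{1,\ \ G\big(K_{\rm eff}+K_F/L^2\big),\ \ \max\big\{G(K_{\rm eff}),\ L^{-2},\ K_{\rm eff}^{\bar\alpha-1}L^{4\bar\alpha-6}\big\}\Big\}.$$
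Without FAPs, this becomes $\lambda^*\approx W\min\{1,G(K_{\rm eff})\}$.

*Proof.* See Appendix D. ∎

**Remark 1.** For $r=N$ and no FAPs, we recover the three Zipf regimes of [5]. For smaller regions, device memory beyond $r^2/\tau$ objects brings no polynomial gain in this range of parameters. Even for $\alpha\ge3/2$, the throughput without FAPs falls to about $Wr/\sqrt\tau$ when $\tau>r^2$ and $K\ge1$.

**Remark 2.** In [1], FAPs are of interest only when their total memory is at least of the order of the devices' total memory. Here the comparison is with $K_{\rm eff}$ instead of $K$. For example, take $\alpha<1$, $\tau=1$, $K=n$, $r\approx n^{0.1}$, $L\approx n^{0.05}$ and $K_F=M_0\approx n^{0.9}$. The FAPs own about a fraction $n^{-0.2}$ of all memory. They nevertheless raise $\lambda^*/W$ from about $n^{-0.35}$ to about $n^{-0.1}$.

## VII. Baseline Strategies

### A. Devices That Do Not Move

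In the *static network*, the devices stay at their initial random positions and everything else is unchanged. Put
$$r_*=\sqrt{S/W},\qquad \lambda_c=W\min\{1/r_*,\ D/r_*^2\}.$$

**Theorem 4.** Assume (1).

(a) If $\lambda\le\lambda_c$ and some scheme supports $q$ in the static network, then $q$ is $O(\log n)$-feasible. The mobile network therefore supports $q$ with polylogarithmically larger resources.

(b) Suppose that there are no FAPs and that $S$ is an integer with $W\le S\le nW$. There is a regional popularity for which the static network supports $\lambda=W$, while every scheme in the mobile network has $\lambda=O(\lambda_c\log^8n)$.

*Proof.* (a) If $Q\ne\mathbb T$ has side $\ell<r_*$, then $\sum_md_Q(m)\le\lambda_c\ell^2\le Wh(Q)$. So (4) and (5) hold for every allocation.

For every other square, $\sigma(Q)=S$. In the proof of Lemma 7, take $\mathcal U_0$ and $\mathcal U$ to be the devices in $Q$ and $Q^*$. Inequality (10) does not use mobility. Together with (9), it gives
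$$\mathbb E\|\tilde g\|_1\le C\big[yWh(Q)\log n+\mu\ell^2S+\eta\ell^2S_F/L^2\big].$$
Each site is occupied with probability at least $1/2$, so (12) gives $\mathbb E\|\tilde g\|_1\ge\|g\|_1/2$. Apply the separation argument of Section V-C to the single square $Q$. It yields $a_Q$ and $b_Q$ that satisfy (3) and (5) with $\kappa=O(\log n)$. Constraint (4) and the case $\ell<L$ are handled as before.

(b) Take $r=1$, with $S$ equally popular items per site. A static device stores the items of its own site and needs no transmissions.

In the mobile network, Theorems 2 and 3 give (17) with $\theta=O(\log^4n)$ and $V_\ell=\min\{W\ell^2,S\}$. If $r_*^2<2\theta$, then $\lambda\le W\le2\theta\lambda_c$. Otherwise, take the largest side $\ell$ with $2\theta\ell^2\le r_*^2$. Then $T(\theta V_\ell)\ge1/2$ and $\ell^2>r_*^2/(8\theta)$. Hence $\lambda\le2\theta Wh_\ell/\ell^2\le16\theta^2\lambda_c$. ∎

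**Remark 3.** If a cache can be rewritten in one slot, so that $S\le W$, part (a) covers every demand allowed by (1). The observation of [1] that mobility costs nothing then extends to all location-dependent popularities. For $S>W$, no FAPs and no hop limit, part (b) exhibits a loss of about $\sqrt{S/W}$.

### B. Caches That Are Never Refreshed

**Proposition 1.** Suppose that there are no FAPs, that $W$ is an integer, that $S=Wr^2$, and that each region has $S$ equally popular items. Then $\lambda=W$ is $(J+1)$-feasible. Every scheme that never rewrites the device memories has $\lambda=O(Wr\log^6n/\sqrt n)$.

*Proof.* Since $V_\ell\ge S$, the left sides of (17) vanish. This proves the first claim.

If memories are never rewritten, the left side of (7) is zero. The proof of Theorem 2 then gives an allocation with $a_R=0$ for all $R\ne\mathbb T$. In Appendix C only $R=\mathbb T$ contributes, so $V_\ell$ can be replaced by $\ell^2Sr^2/n$. The condition $\lambda\min\{\ell,r\}^2p_i\le1$ used there holds for all $i$, because $p_i=1/(Wr^2)$.

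Take the largest side $\ell$ with $2\theta\ell^2r^2\le n$, where $\theta=O(\log^4n)$. Then (17) gives $\lambda\le2\theta W/\ell=O(\theta^{3/2}Wr/\sqrt n)$. If no such side exists, $\lambda\le W$ gives the same bound. ∎

## VIII. Concluding Remarks

We characterized the location-dependent demands that a random-walk hybrid caching network can support, up to polylogarithmic factors in its resources and against all coding schemes in the protocol model. The value of a moving cache depends on the area over which its content is popular. Content wanted over a square of side $r$ can use about $\min\{S,Wr^2\}$ of each device, and local uncoded copying attains this amount.

We have not optimized the logarithmic factors. Two extensions remain open: deliveries that may last many mobility steps, and a distributed refresh rule that does not know the demand in advance.

## Appendix A: Proof of Lemma 1

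On $\mathbb Z$, one coordinate has the $s$-step law $f_s(k)=4^{-s}\binom{2s}{s+k}$, which is symmetric and unimodal. Stirling's formula gives $f_s(0)\le s^{-1/2}$, and $f_s(k)\ge cs^{-1/2}$ for $|k|\le\sqrt s$. Reduction modulo $N$ preserves the lower bound. By unimodality,
$$\sum_jf_s(k+jN)\le2f_s(0)+1/N\le3/r.$$
Multiplying the two coordinates proves (a).

For (b), unimodality also gives
$$\sum_k\max\{f_s(k),f_s(k-z)\}=1+\sum_k\big(f_s(k)-f_s(k-z)\big)^+\le1+zf_s(0).$$
Reduction modulo $N$ does not increase this sum of maxima. The maximum over $\{0,z\}^2$ factors over the two coordinates. ∎

## Appendix B: Proof of Lemma 6

Let $\mathcal V_j$ be the set of nodes within distance $\ell(1-j/D)$ of $Q$, for $0\le j\le D$. Record every signal that is sent in round $j$ from outside $\mathcal V_{j-1}$ and is received in $\mathcal V_j$. By induction on $j$, the record and the initial memories of $\mathcal V_0$ determine everything that $\mathcal V_j$ knows after round $j$. For $Q=\mathbb T$, the record is empty.

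For $Q\ne\mathbb T$, we count the recorded transmitters at one instant of round $j$. Choose for each such transmitter $u$ a receiver $v\in\mathcal V_j$. Then $\rho(u,v)\ge\max\{1,\ell/D\}$. Sort the transmitters into $O(\log n)$ classes $\delta\le\rho(u,v)<2\delta$, where $\delta\ge\max\{1,\ell/D\}$.

Two transmitters $u,u'$ of one class satisfy
$$\|x_u-x_{u'}\|\ge\rho(u',v)-\rho(u,v)\ge\Delta\delta .$$
All transmitters of the class lie within distance $2\delta$ of the boundary of a block of side at most $3\ell$. This band is covered by $O(1+\ell/\delta)$ boxes of side $\delta$, and each box contains $O(1)$ of them. A class therefore has $O(\min\{\ell,D\})$ members. Summing over the classes and integrating over the slot gives a record of size $O(Wh(Q)\log n)$.

To omit the FAP memories, add all signals sent by the FAPs in $Q^*$ to the record, and carry out the induction for devices only. This adds at most $9W\max\{1,\ell^2/L^2\}$ units. ∎

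## Appendix C: Proof of Theorem 3

Since $S\le nW$, we have $\sigma(R)=\min\{S,W|R|\}$ for every square. Fix $\ell$ and put $w=\min\{\ell,r\}$. A *patch* is a nonempty intersection of a square $Q$ of side $\ell$ with a region. There are $n/w^2$ patches. The item of rank $i$ of that region has $d_Q=1-e^{-\lambda w^2p_i}$.

*Sufficiency.* For every square $R$ of side $\max\{\ell,r\}$, add $\ell^{-2}$ to $a_R(m)$ for each item of rank at most $V_\ell$ of each region in $R$. This adds at most $V_\ell/w^2\le\sigma(R)$ to $\|a_R\|_1$. Set $b_Q(m)=\ell^{-2}$ for the items of rank at most $V'_\ell$ of the regions that meet $Q$. Then $\|b_Q\|_1\le S_F/L^2$.

The left sides of (4) and (5) are now at most those of (17) with $\theta=1$. Summing over the $J+1$ values of $\ell$ proves the first claim.

*Necessity.* Take a $\kappa$-feasible allocation. Define the *mobile mass* of a patch as the sum of $A_Q(m)$ over the items of its region. Define its *static mass* in the same way from $B_Q$.

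A square $R$ of side $r'\ge\ell$ contains at most $\min\{r',r\}^2/w^2$ patches of any one region. The squares of side $r'$ therefore contribute at most
$$\kappa\ell^2\min\{S,Wr'^2\}\min\{1,r^2/r'^2\}\le\kappa V_\ell$$
to the average mobile mass. Thus this average is at most $\kappa(J+1)V_\ell$. The average static mass is at most $\kappa V'_\ell$.

By Markov's inequality, at least half of the patches have both masses at most four times these bounds. In such a patch, at most $16\kappa(J+1)V_\ell$ items have $A_Q\ge1/4$, and at most $16\kappa V'_\ell$ items have $B_Q\ge1/4$. Let $x=\theta V_\ell$ for (4), and $x=\theta\max\{V_\ell,V'_\ell\}$ for (5). All but at most $x$ items of the region then contribute at least $d_Q/2$ to the left side.

For $i>x\ge V_\ell\ge Ww^2$, we have $\lambda w^2p_i\le Ww^2/i\le1$, and so $d_Q\ge\lambda w^2p_i/2$. Since $d_Q$ is nonincreasing in the rank, the patch contributes at least $\lambda w^2T(x)/4$. The sum of the left sides over all $n/\ell^2$ squares is therefore at least $n\lambda T(x)/8$. Comparing with the right sides and using $8\kappa\le\theta$ gives (17). ∎

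## Appendix D: Proof of Corollary 2

For the upper bound, apply Theorems 2 and 3. For the lower bound, apply Theorems 3 and 1 with $W$, $S$ and $S_F$ divided by $\log^7n$, and with delay $N$. Both steps change $W$, $K$, $K_{\rm eff}$ and $K_F$ in (17) only by polylogarithmic factors. The claimed formula is stable under such changes, so it suffices to evaluate (17).

Let $\bar T(x)=T(Fx)$. Summing the Zipf probabilities gives $\bar T(x)\approx\max\{1,x\}^{1-\max\{\alpha,1\}}$ for $x\le M_0/2$. The corresponding upper bound holds for all $x$, and $\bar T(x)=0$ for $x\ge M_0$.

Put $K_{\rm hyb}=\max\{K_{\rm eff},K_F/L^2\}$. By the assumptions on $M_0$, the caps $r^2S$ and $r^2S_F/L^2$ in $V_\ell$ and $V'_\ell$ do not affect the tails. The conditions for $\ell=N$ are void, since $nK_{\rm eff}\ge r^2K\ge n^\epsilon M_0$. What remains of (17) is
$$\frac\lambda W\le\frac{1+\ell/L^2}{\ell\,\bar T(\ell^2K_{\rm eff})},\qquad \frac\lambda W\le\frac1{\ell\,\bar T(\ell^2K_{\rm hyb})},\tag{18}$$
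together with $\lambda\le W$.

First let $\alpha\le3/2$. For $k>0$, put
$$\psi_k(\ell)=\max\{\ell^{-1},\ k^{\bar\alpha-1}\ell^{2\bar\alpha-3}\},\qquad \ell_k=\sqrt{M_0/k}.$$
Up to polylogarithmic factors, $1/(\ell\bar T(\ell^2k))$ is at least $\psi_k(\ell)$, with equality for $\ell\le\ell_k/\sqrt2$. It is infinite for $\ell\ge\ell_k$. The function $\psi_k$ is nonincreasing, $\ell\psi_k(\ell)$ is nondecreasing, and $\psi_k(\ell_k)=G(k)$.

The second bound in (18) is therefore tightest near $\ell_{K_{\rm hyb}}$, where it is about $G(K_{\rm hyb})$. The first is tightest near $\min\{\ell_{K_{\rm eff}},L^2\}$, where it is about $\max\{G(K_{\rm eff}),\psi_{K_{\rm eff}}(L^2)\}$. If either of these scales is below $2$, the corresponding value is at least $1/2$, and the bound $\lambda\le W$ takes its place. This gives the formula.

For $\alpha>3/2$, the function $1/(\ell\bar T(\ell^2k))$ is of order $1/\ell$ for $\ell\le k^{-1/2}$, and at least of order $k^{1/2}$ for larger $\ell$. The minima of the two bounds in (18), capped at one, thus have the same order as for $\alpha=3/2$. ∎
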